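\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\AWstar}{\ensuremath{\mathsf{AW}[*]}}
\newcommand{\FOmc}{\textnormal{\textsc{FO-Mc}}}
\newcommand{\FOERM}{\textnormal{\textsc{FO-Erm}}}
\newcommand{\RFOERM}{\textnormal{$(L,Q)$-\textsc{FO-Erm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tp}{tp}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Short Proofs for the Parameterized Complexity of\\
Learning First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

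\begin{document}
\maketitle

\begin{abstract}
Van Bergerem, Grohe, and Ritzert (PODS 2022) gave two main theorems on
learning first-order queries from examples: empirical risk minimisation is
\AWstar-hard in general, and it is fixed-parameter tractable on nowhere dense
classes. We give short proofs of both.

The new algorithm computes one small separator and tries one parameter tuple of
each type over it. Unlike the original algorithm, it increases neither the
quantifier rank nor the number of parameters, which answers a question of those
authors. The new hardness proof is a pigeonhole argument that needs neither
Ramsey's Theorem nor locality. It also closes a gap in the original reduction.
\end{abstract}

\section{Introduction}

We consider the problem of fitting a first-order query to labelled examples, in
the framework of Grohe and Tur\'an~\cite{GT04}. The examples are $k$-tuples of
vertices of a graph $G$, each marked as positive or negative. A hypothesis
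consists of a formula $\phi(\bar x;\bar y)$ of quantifier rank at most $q$ and a
tuple $\bar w$ of $\ell$ vertices, its \emph{parameters}. It accepts $\bar v$ if
$G\models\phi(\bar v;\bar w)$. The problem \FOERM{} asks for a hypothesis whose
error rate on the examples is within $\epsilon$ of the optimum. In the
relaxation \RFOERM, the learner competes with the same optimum, but may use
$L(k,\ell,q)$ parameters and quantifier rank $Q(k,\ell,q)$.

\subparagraph*{Our Contributions}
We give new proofs of the two main theorems of van Bergerem, Grohe, and
Ritzert~\cite{BGR22}. The first says that even the relaxed problem is hard.

\begin{theorem}\label{thm:hard}
For all computable $L,Q$, the problem \RFOERM{} is \AWstar-hard under fpt Turing
reductions.
\end{theorem}

Computable bounds on $L$ and $Q$ are used tacitly in~\cite{BGR22}; arbitrary
functions are treated in Remark~\ref{rem:scope}. Like the original reduction,
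ours evaluates a sentence by discarding candidates for a quantified variable
until few are left, and it uses disjoint copies of the graph to stay clear of
the learner's parameters. The original reduction finds a dispensable candidate
by applying Gaifman's and Ramsey's Theorems to the formulas that the learner
returns. Ours reads only the parameters. This also avoids a step of the original
proof that fails when the learner may use additional parameters
(Remark~\ref{rem:gap}).

The second theorem of~\cite{BGR22} states that on every effectively nowhere
dense class, \RFOERM{} is fixed-parameter tractable for some $L,Q$. We prove it
with $L=\ell$ and $Q=q$, a case left open there.

\begin{theorem}\label{thm:fpt}
\FOERM{} is fixed-parameter tractable on every effectively nowhere dense class
of graphs.
\end{theorem}

The original proof interleaves learning with the splitter game. In every round
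it analyses conflicts between examples, guesses a set of centres, applies a
covering lemma, and rewrites the graph and the examples, keeping track of types
and errors. We separate the game from the learning problem. The game only serves
to find a small set $S$ such that no ball of a given radius in $G-S$ meets many
examples. One application of locality then shows that the type of a parameter
tuple over $S$ determines its error up to $\epsilon$. The outside results we
need are those of the original proof: the splitter game, model checking on
nowhere dense classes, and Gaifman locality.

\subparagraph*{Related Work}
The closest work is~\cite{BGR22}, whose tractability result is extended to
relational structures in~\cite{vB23}. Besides the features of the reduction
named above, we take from it the observation that only few disjoint balls can
each affect many examples. Later PAC learning algorithms for richer
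logics~\cite{BGRu25,BLS26,BS26} rest on bounds on the VC dimension and on random
samples of bounded size. For empirical risk minimisation this approach gives
randomised algorithms, whereas Theorem~\ref{thm:fpt} is deterministic. Dreier,
Mock, and Rossmanith~\cite{DMR23} optimise over parameter tuples exactly on
nowhere dense classes, for quantifier-free formulas with one counted variable.

The separators we use go back to Ne\v{s}et\v{r}il and Ossona de
Mendez~\cite[Theorem~42]{NO16}, who derived the unweighted version from uniform
quasi-wideness. See~\cite[Appendix~A]{SC26} for a version with terminals
and~\cite{BBE25} for a weighted analogue on monadically dependent classes. We
prove the weighted, algorithmic statement directly. The use of locality across a
small separator follows Pilipczuk, Siebertz, and Toru\'nczyk~\cite{PST18}.
Discarding a candidate that cannot be the only witness, by asking about
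disjunctions of candidates, is a technique from the study of membership
comparable sets~\cite{BKS95,Ogi95}.

\section{Preliminaries}

Graphs are finite, simple, undirected, and vertex-coloured. Thus the vocabulary
$\tau$ of a graph consists of the edge relation $E$ and unary relations. We
write $N_r^G(v)$ for the \emph{$r$-ball} around $v$, the set of vertices at
distance at most $r$ from $v$ in $G$. The distance between two tuples is the
least distance between an entry of one and an entry of the other.

\subparagraph*{Nowhere Dense Graphs}
We use the game characterisation of~\cite{GKS17}. Splitter \emph{wins the
$(R,s)$-game} on $G$ if $G$ is empty, or if $s\ge1$ and every $z\in V(G)$ has an
\emph{answer} $w\in N_R^G(z)$ such that she wins the $(R,s-1)$-game on
$G[N_R^G(z)\setminus\{w\}]$. By relativising quantifiers, this definition
unfolds into a first-order sentence $\sigma_{R,s}$, computable from $R$ and $s$.

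A class $\CC$ is \emph{nowhere dense} if for each $R$ there is an $s$ such that
Splitter wins the $(R,s)$-game on all graphs in $\CC$. It is \emph{effectively}
nowhere dense if $s$ can be computed from $R$; this is the standing assumption
in~\cite{BGR22}. A win for Splitter passes to subgraphs and does not depend on
colours. We may therefore assume that these classes are closed under taking
subgraphs and adding colours.

\subparagraph*{Types}
The \emph{$q$-type} $\tp_q(G,\bar v)$ is the set of formulas of quantifier rank
at most $q$ that $\bar v$ satisfies in $G$. Given $\tau$, $q$, and the number of
free variables, we can compute a finite list that contains every such formula up
to equivalence. Hence we can also compute a finite list of formulas such that
each $q$-type is defined by one of them. The next fact follows by playing two
Ehrenfeucht--Fra\"iss\'e games side by side.

\begin{fact}[see \cite{EF95}]\label{fact:union}
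The $q$-type of $\bar u\bar w$ in a disjoint union $G\uplus H$, where $\bar u$
lies in $G$ and $\bar w$ in $H$, is determined by $\tp_q(G,\bar u)$ and
$\tp_q(H,\bar w)$.
\end{fact}

We use Gaifman's Theorem in the following standard form. Note that the distance
bound does not depend on the vocabulary.

\begin{fact}[\cite{Gai82}]\label{fact:local}
From $\tau,q,j$ one can compute $q'\ge q$ such that, for every graph $G$ of
vocabulary $\tau$ and all tuples $\bar u,\bar w,\bar w'$ with
$|\bar u\bar w|=|\bar u\bar w'|\le j$, the conditions
\[
  \tp_{q'}(G,\bar w)=\tp_{q'}(G,\bar w')
  \qquad\text{and}\qquad
  \dist(\bar u,\bar w\bar w')>7^q
\]
imply $\tp_q(G,\bar u\bar w)=\tp_q(G,\bar u\bar w')$.
\end{fact}

To obtain this form, let $\rho=(7^q-1)/2$. Gaifman's Theorem effectively
rewrites each formula of rank at most $q$ as a Boolean combination of sentences
and of formulas evaluated in the $\rho$-neighbourhood of the free variables. Let
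$q''\ge q$ bound the ranks of the latter. By the distance condition, the
$\rho$-neighbourhood of $\bar u\bar w$ induces the disjoint union of those of
$\bar u$ and $\bar w$, and likewise for $\bar w'$. For $q'=q''+\rho$, the
$q'$-type of a tuple determines its $q''$-type in its own $\rho$-neighbourhood,
so Fact~\ref{fact:union} applies.

\subparagraph*{Parameterized Complexity}
An \emph{fpt algorithm} takes time $f(\kappa)\cdot N^{O(1)}$ on inputs of size
$N$ with parameter $\kappa$, for a computable $f$. An \emph{fpt Turing
reduction} is an fpt oracle algorithm whose queries have parameters bounded by a
computable function of $\kappa$. The model-checking problem \FOmc{} asks whether
a graph $G$ satisfies a sentence $\phi$, with parameter $|\phi|$. It is
\AWstar-complete (see~\cite{FG06}).

\begin{fact}[\cite{GKS17}]\label{fact:mc}
\FOmc{} is fixed-parameter tractable on every effectively nowhere dense class of
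coloured graphs.
\end{fact}

On such a class, we can thus test in fpt time whether a given tuple satisfies a
formula $\psi(\bar y)$, by marking its entries with singleton colours. We can
also \emph{find} a satisfying tuple if there is one: fix its entries one at a
time, trying every vertex and quantifying the remaining variables existentially.

\section{Learning Problems}

The following problems are those of~\cite{BGR22}. For a formula
$\phi(\bar x;\bar y)$ with $|\bar x|=k$ and $|\bar y|=\ell$ and a tuple
$\bar w\in V(G)^\ell$, let $h_{\phi,\bar w}(\bar v)$ be $1$ if
$G\models\phi(\bar v;\bar w)$ and $0$ otherwise. The class $\CH_{k,\ell,q}(G)$
consists of these hypotheses for $\phi$ of quantifier rank at most $q$. A
\emph{training sequence} $\Lambda$ is a list of examples
$(\bar v_1,\lambda_1),\dots,(\bar v_m,\lambda_m)\in V(G)^k\times\{0,1\}$, and
$\err_\Lambda(h)$ is the fraction of indices $i$ with $h(\bar v_i)\ne\lambda_i$.

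\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\FOERM
\begin{description}\setlength{\itemsep}{0pt}
\item[Input] A graph $G$ of vocabulary $\tau$, a training sequence $\Lambda$,
  numbers $k,\ell,q\in\NN$, and $\epsilon>0$.
\item[Parameter] $k+\ell+q+|\tau|+1/\epsilon$
\item[Problem] Find $h_{\phi,\bar w}\in\CH_{k,\ell,q}(G)$ with
  $\err_\Lambda(h_{\phi,\bar w})\le\epsilon^*+\epsilon$, where $\epsilon^*$ is
  the least error of a hypothesis in $\CH_{k,\ell,q}(G)$.
\end{description}
\end{minipage}}
\end{center}

Let $L,Q\colon\NN^3\to\NN$ satisfy $L(k,\ell,q)\ge\ell$ and $Q(k,\ell,q)\ge q$.
The problem \RFOERM{} has the same input and parameter, with $\ell,q$ now
written $\ell^*,q^*$. The optimum $\epsilon^*$ still refers to
$\CH_{k,\ell^*,q^*}(G)$, but the output may have up to $L(k,\ell^*,q^*)$
parameters and quantifier rank up to $Q(k,\ell^*,q^*)$. Observe that these two
bounds depend on neither $\tau$ nor $\epsilon$.

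\section{The Hardness of Learning}

Fix computable $L,Q$ and an oracle for \RFOERM. Given a graph $G$ and a formula
$\psi(x)$, we call $v$ a \emph{witness} if $G\models\psi(v)$.

\begin{lemma}\label{lem:discard}
From $\tau$ and $\psi(x)$ one can compute a number $t$ such that the following
task, with parameter $|\tau|+|\psi|$, is fpt Turing reducible to \RFOERM. Given
a graph $G$ of vocabulary $\tau$ and a set $T$ of $t$ vertices, find a vertex
$u\in T$ such that the set of witnesses in $T$ is not $\{u\}$.
\end{lemma}

\begin{proof}
Let $q^*$ be the quantifier rank of $\exists x\,\psi$, and put
$\ell=L(2,1,q^*)$ and $q=Q(2,1,q^*)$. Let $P$ be a new colour, let $s$ exceed
the number of $q$-types of single vertices in the vocabulary $\tau\cup\{P\}$,
and put $t=2^{\ell s+1}$.

Form a graph $H$ from $G$ by giving all vertices the colour $P$ and then adding,
for each $A\subseteq T$, an uncoloured vertex $a_A$ with neighbourhood $A$. Let
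$H^0,\dots,H^\ell$ be copies of $H$, where $P$ is renamed $P_c$ in $H^c$ and the
copy of $a_A$ is called $a^c_A$. For $U\subseteq T$, let $K_U$ be the graph with
vertices $\hat u$ for $u\in U$ and $b_B$ for $B\subseteq U$, and with an edge
$\hat u b_B$ whenever $u\in B$. The \emph{query for $U$} consists of the graph
$G_U=H^0\uplus\dots\uplus H^\ell\uplus K_U$ and the $m=(\ell+1)2^{t+1}$ examples
\[
  \big((a^c_A,\,b_{U\cap A}),\,1\big)
  \quad\text{and}\quad
  \big((a^c_A,\,b_{U\setminus A}),\,0\big)
  \qquad(0\le c\le\ell,\ A\subseteq T),
\]
with $k=2$, $\ell^*=1$, rank $q^*$, and $\epsilon=1/(m+1)$. It can be built in
fpt time, and its parameter is computably bounded in $|\tau|+|\psi|$.

\begin{claim}\label{claim:one}
If $T$ contains exactly one witness $u$, and $u\in U$, then the answer to the
query for $U$ classifies all examples correctly.
\end{claim}

\begin{proof}
Let $\psi^{c}$ be $\psi$ with all quantifiers relativised to $P_c$. The formula
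\[
  E(x_2,y)\ \leftrightarrow\
  \bigvee_{c=0}^{\ell}\exists z\,\big(P_c(z)\wedge E(x_1,z)\wedge\psi^{c}(z)\big)
\]
has rank $q^*$. With parameter $y=\hat u$, it accepts $(a_A^c,b_B)$ exactly if
$u$ lies in both or in neither of $A$ and $B$. Hence $\epsilon^*=0$, and the
answer has error less than $1/m$.
\end{proof}

The algorithm computes sets $T=U_1\supset\dots\supset U_{s+1}$ with
$|U_{j+1}|=|U_j|/2^\ell$, so that $|U_{s+1}|=2$. In round $j\le s$, it asks the
query for $U_j$ and receives a hypothesis with parameter tuple $\bar w_j$. Every
entry of $\bar w_j$ in $K_{U_j}$ names a subset of $U_j$: the vertex $\hat u$
names $\{u\}$, and $b_B$ names $B$. The Venn diagram of these subsets has at
most $2^\ell$ cells, so we can choose $U_{j+1}$ inside a largest cell. This
choice ensures the following.
\begin{itemize}
\item[$(*)$] Every permutation of $U_j$ that moves only elements of $U_{j+1}$
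  induces an automorphism of $K_{U_j}$ that moves no entry of $\bar w_j$.
\end{itemize}

\begin{claim}\label{claim:two}
At least one of the $s$ answers misclassifies an example.
\end{claim}

\begin{proof}
Put $Y_j=U_j\setminus U_{j+1}$. The sets $Y_1,\dots,Y_s,U_{s+1}$ partition $T$
and have even sizes. Choose $A\subseteq T$ containing exactly half of each, and
let $A_j$ be the symmetric difference of $A$ and $Y_j$. By the choice of $s$,
there are $i<j$ with $\tp_q(H,a_{A_i})=\tp_q(H,a_{A_j})$.

Consider round $j$. Some copy $H^c$ contains no entry of $\bar w_j$. The query
contains the positive example $(a^c_{A_i},b_{B^+})$ and the negative example
$(a^c_{A_j},b_{B^-})$, where, since $Y_i\cap U_j=\emptyset$,
\begin{align*}
  B^+&=U_j\cap A_i=(Y_j\cap A)\cup(U_{j+1}\cap A),\\
  B^-&=U_j\setminus A_j=(Y_j\cap A)\cup(U_{j+1}\setminus A).
\end{align*}
As $A$ contains half of $U_{j+1}$, a permutation as in $(*)$ maps $B^+$ to
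$B^-$. So $b_{B^+}\bar w_j$ and $b_{B^-}\bar w_j$ have the same $q$-type in
$G_{U_j}-V(H^c)$, while $a^c_{A_i}$ and $a^c_{A_j}$ have the same $q$-type in
$H^c$. By Fact~\ref{fact:union}, the hypothesis gives both examples the same
label.
\end{proof}

The algorithm returns any $u\in U_{s+1}$. Since $u$ lies in every $U_j$, the two
claims show that the set of witnesses in $T$ is not $\{u\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \FOmc. Given $G$ and $\phi$, drop the colours that do not occur
in $\phi$ and write $\forall$ as $\neg\exists\neg$. We decide
$G\models\chi(\bar v)$ by recursion on the subformula $\chi$ of $\phi$. Atoms
and Boolean connectives are immediate.

Let $\chi=\exists x\,\psi(x,\bar y)$. After marking the entries of $\bar v$ with
singleton colours, we can express $\psi(x,\bar v)$ by a formula whose only free
variable is $x$. Let $t$ be the number that Lemma~\ref{lem:discard} provides for
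it. Start with $W=V(G)$. While $|W|\ge t$, apply the lemma to a $t$-element
subset of $W$ and delete the returned vertex from $W$. No step deletes the last
witness. It therefore suffices to decide $G\models\psi(u,\bar v)$ recursively
for the fewer than $t$ remaining vertices $u$.

The depth and the degree of the recursion tree are computably bounded in
$|\phi|$, and each node applies the lemma at most $|V(G)|$ times. So this is an
fpt Turing reduction.
\end{proof}

\begin{remark}\label{rem:scope}
The accuracy of the oracle is used only in Claim~\ref{claim:one}, where
$\epsilon^*=0$. Hence the realisable case is already hard. If $L$ and $Q$ are
not computable, run the algorithm of Lemma~\ref{lem:discard} with
$\ell=q=1,2,\dots$ until all answers respect these bounds. This gives a
reduction for arbitrary $L,Q$, whose dependence on $|\phi|$ is computable
relative to $L$ and $Q$.
\end{remark}

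\begin{remark}\label{rem:gap}
When $L(1,0,q^*)>0$, the proof of~\cite[Lemma~7]{BGR22} queries a disjoint union
of copies of $G$, with $k=1$ and $\ell^*=0$. All copies of a vertex $u$ are
negative, and all copies of a vertex $v$ are positive. Now the formula ``$x$ and
$y$ have the same $q^*$-type'' has rank $q^*$, and with a copy of $v$ as
parameter it is always an admissible answer. Indeed, its error is $0$ if the
positive and negative examples differ in type, and $1/2=\epsilon^*$ otherwise.
This answer can be written down without inspecting $G$, so these queries need
not reveal anything. The gap is the step that replaces the answer by a local
formula, which requires the truth values of sentences in the graph. The argument
of~\cite{BGR22} for $L(1,0,\cdot)=0$ is not affected.
\end{remark}

\section{Fixed-parameter Tractable Learning}

Fix an effectively nowhere dense class $\CC$. For a weight function
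$\mu\colon V(G)\to\NN$ and a set $X$ of vertices, we write
$\mu(X)=\sum_{v\in X}\mu(v)$.

\begin{lemma}\label{lem:sep}
There is an fpt algorithm with parameter $r+p$ that, given $G\in\CC$, weights
$\mu\colon V(G)\to\NN$, and integers $r,p\ge1$, computes a set
$S\subseteq V(G)$ such that every $r$-ball of $G-S$ has weight at most
$\mu(V(G))/p$. The size of $S$ is bounded by a computable function of $r$
and~$p$.
\end{lemma}

\begin{proof}
Call a set \emph{heavy} if its weight exceeds $\mu(V(G))/p$. This threshold
stays fixed throughout. Given an induced subgraph $H$ of $G$ on which Splitter
wins the $(3r,s)$-game, we recursively construct a set $S_H$ of fewer than $p^s$
vertices such that $H-S_H$ has no heavy $r$-ball. The lemma is the case $H=G$,
with $s$ computed from $3r$.

If $s=0$, then $H$ is empty and we take $S_H=\emptyset$. Otherwise, greedily
choose a maximal set $Z\subseteq V(H)$ such that the balls $N_r^H(z)$ for
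$z\in Z$ are heavy and pairwise disjoint. Then $|Z|<p$. For $z\in Z$, let $w_z$
be Splitter's answer to $z$, and let $H_z=H[N_{3r}^H(z)\setminus\{w_z\}]$. She
wins the $(3r,s-1)$-game on $H_z$, so we can define
\[
  S_H=\bigcup_{z\in Z}\big(\{w_z\}\cup S_{H_z}\big).
\]
This set has at most $|Z|\cdot p^{s-1}<p^s$ elements.

Suppose that a ball $B=N_r^{H-S_H}(v)$ is heavy. Then so is
$N_r^H(v)\supseteq B$, which by maximality meets $N_r^H(z)$ for some $z\in Z$.
Hence $B\subseteq N_{3r}^H(z)$. As $B$ avoids $w_z$ and $S_{H_z}$, the graph
$H[B]$ is a subgraph of $H_z-S_{H_z}$. Every vertex of $B$ is within distance
$r$ of $v$ in $H[B]$. So the $r$-ball around $v$ in $H_z-S_{H_z}$ contains $B$
and is heavy, a contradiction.

The recursion tree has depth at most $s$ and fewer than $p$ children per node.
To find $w_z$, we try each $w\in N_{3r}^H(z)$ and check $\sigma_{3r,s-1}$ on
$H[N_{3r}^H(z)\setminus\{w\}]$ using Fact~\ref{fact:mc}.
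\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Let $G\in\CC$, $\Lambda=\big((\bar v_i,\lambda_i)\big)_{1\le i\le m}$, and
$k,\ell,q,\epsilon$ be given. Put $r=7^q$ and $p=1+\lceil2k\ell/\epsilon\rceil$.
Let $\mu(v)$ be the number of indices $i$ such that $v$ occurs in $\bar v_i$.
Then $\mu(V(G))\le km$. The algorithm has four steps.
\begin{enumerate}
\item Compute a set $S$ for $G,\mu,r,p$ by Lemma~\ref{lem:sep}.
\item For each $u\in S$, add one colour for $\{u\}$ and one for the set of
  neighbours of $u$. Then delete all edges incident with $S$, and call the
  result $G'$.
\item Let $q'$ be given by Fact~\ref{fact:local} for the vocabulary of $G'$,
  rank $q$, and length $k+\ell$. Compute a set $W$ that contains one
  $\ell$-tuple of each $q'$-type realised in $G'$.
\item Evaluate on $\Lambda$ all hypotheses
  $h_{\phi,\bar w}\in\CH_{k,\ell,q}(G)$ with $\bar w\in W$, and return one of
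  least error.
\end{enumerate}
The size of $S$ is computably bounded in the parameter of the problem. Hence so
are $q'$ and the lists of types and formulas in Steps 3 and~4. Since
$G,G'\in\CC$, both steps take fpt time by Fact~\ref{fact:mc} and the comment
following it.

For correctness, let $h_{\phi,\bar w^*}\in\CH_{k,\ell,q}(G)$ have error
$\epsilon^*$, and let $\bar w\in W$ have the same $q'$-type in $G'$ as
$\bar w^*$. Because of the singleton colours, the two tuples agree at every
position where one of them has an entry in $S$. After reordering the positions,
we can write $\bar w=\bar u\bar z$ and $\bar w^*=\bar u\bar z^*$, where $\bar u$
lies in $S$ and $\bar z,\bar z^*$ lie outside $S$. The tuples $\bar z$ and
$\bar z^*$ again have the same $q'$-type in $G'$.

Each of the at most $2\ell$ entries of $\bar z\bar z^*$ has the same $r$-ball in
$G'$ as in $G-S$. These balls avoid $\bar u$, and their total weight is at most
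$2\ell\cdot km/p\le\epsilon m$. So all but at most $\epsilon m$ indices $i$
satisfy $\dist_{G'}(\bar v_i\bar u,\,\bar z\bar z^*)>r$. For these indices,
Fact~\ref{fact:local} gives
\[
  \tp_q(G',\bar v_i\bar w)=\tp_q(G',\bar v_i\bar w^*).
\]
With the new colours, the edge relation of $G$ is definable in $G'$ without
quantifiers. Hence the $q$-types also agree in $G$, and
$h_{\phi,\bar w}(\bar v_i)=h_{\phi,\bar w^*}(\bar v_i)$. It follows that
$\err_\Lambda(h_{\phi,\bar w})\le\epsilon^*+\epsilon$, and Step~4 returns a
hypothesis that is at least as good.
\end{proof}

\section{Conclusion}

Both proofs rest on the same fact: a formula sees only the types of parameters
that are far from an example. On nowhere dense classes, one small separator
makes this apply to all parameter tuples and most examples. The set $W$ is even
computed without the labels, so it serves every labelling of the given tuples.

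Two limitations remain. The algorithm is tied to the additive error $\epsilon$
and does not minimise the training error exactly in fpt time. The reduction uses
$k=2$ and $\ell^*=1$ and adds vertices to the graph, so it does not address the
unary case or hardness within a prescribed class of graphs.

\end{document}
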